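# Model-Free Conditional Feature Screening at the Exact Minimax Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Liu, Li and Li (2017) proved a sure screening theorem for a Cramér–von Mises index, with error exponent $n^{1-2\tau}$ for signals of size $n^{-\tau}$. We first raise this exponent to $n^{1-\tau}$, for the same statistic and without further assumptions, and show that the resulting signal level is optimal. Since that index does not characterize conditional independence, we then determine the limits of screening for a Kolmogorov-type index that does. The predictors and the law of the exposure variable are arbitrary, and the conditional law of the response need only have bounded $q$-variation. (a) No procedure screens successfully below the signal level $\sqrt{\log p/(8n)}$. (b) This boundary is attainable, constant included, if and only if $\log p\gg n^{1-2/q}$. (c) One rank-based procedure, which does not use $q$, attains it whenever it is attainable, and has the minimax rate for ranking consistency on both sides of the transition.

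**Keywords:** Conditional feature screening; Minimax lower bound; Phase transition; Ranking consistency; Ultrahigh dimensional data

## 1 Introduction

Genetic and imaging studies often record a number $p$ of predictors that far exceeds the sample size $n$. A common first step is to score the predictors one at a time and keep a short list. Fan and Lv (2008) formulated the basic requirement, the sure screening property: the list should contain every relevant predictor with probability tending to one. Model-free scores, such as the distance correlation used by Li, Zhong and Zhu (2012), meet it without a regression model. See Cheng, Li and Ke (2026) for recent work.

Often the association between a predictor $X_k$ and the response $Y$ must be assessed given an exposure variable $Z$. Fan, Ma and Dai (2014) and Liu, Li and Wu (2014) did so in varying coefficient models. Wang, Liu, Li and Li (2017), hereafter WLLL, proposed the model-free procedure MC-SCIS. For index values of order $n^{-\tau}$, their main theorem allows $\log p=o(n^{1-2\tau})$. Further model-free procedures are due to Wen, Pan, Huang and Wang (2018), Zhou, Liu, Hao and Zhu (2018) and Tong, Cai, Yang and Li (2023). These papers give sufficient conditions for sure screening. Zhou et al., for example, assume a smooth density for $Z$ and smooth conditional moments for every predictor, and obtain the exponent $n^{1/2-2\tau-2\theta}$ with bandwidth $n^{-\theta}$.

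Optimality has been studied in neighbouring problems. Drton, Han and Shi (2020) obtained rate-optimal tests of unconditional independence in high dimensions. Shah and Peters (2020) showed that conditional independence cannot be tested without some regularity, and Neykov, Balakrishnan and Wasserman (2021) found minimax rates for a single test under smoothness. Zhu (2026) matched upper and lower bounds in order for screening in continuous-time regression. We know of no exact boundary for model-free conditional screening.

This paper asks how much signal is lost by having to condition on $Z$. We obtain three answers.

(a) The theorem of WLLL holds with the exponent $n^{1-\tau}$, for all $\tau<1$ and variables of any dimension.

(b) For an index that vanishes exactly under conditional independence, conditioning costs nothing to first order if and only if $\log p\gg n^{1-2/q}$. Here $q$ measures the roughness of the law of $Y$ given $Z$. Thus the more predictors there are, the less smoothness is needed. This is our main result.

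(c) On both sides of this transition we find the order of the smallest gap between active and inactive predictors that permits consistent ranking.

Section 2 introduces the procedure and states the theorems. Section 3 compares them with earlier results through two examples. Section 4 concludes, and the Appendix contains the proofs.

## 2 An optimal conditional screening procedure

### 2.1 Two indices and their estimators

Let $(X_i,Y_i,Z_i)$, $1\le i\le n$, be a random sample from the law of $(X,Y,Z)$. In terms of joint distribution functions, put
$$G=F_{XYZ}F_Z-F_{XZ}F_{YZ},$$
and let $\hat G$ be the same expression in the empirical distribution functions. A contrast of this form was used for testing by Linton and Gozalo (2014). The MC index of WLLL and its estimator are
$$w=E\,G^2(X,Y,Z),\qquad \hat w=\frac1n\sum_{i=1}^n\hat G^2(X_i,Y_i,Z_i).$$
The function $G$ measures dependence given $Z\le z$, not given $Z=z$. Consequently $w=0$ is neither necessary nor sufficient for conditional independence; see Example 1.

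We therefore use a second index. For real variables let
$$\Delta_z(x,y)=\operatorname{Cov}\{I(X\le x),I(Y\le y)\mid Z=z\}.$$
Given an integer $D\ge2$, define the Kolmogorov conditional (KC) index
$$\kappa=\sup\sum_{a=1}^D\big|E\{\Delta_Z(x_a,y_a)I(Z\in B_a)\}\big|.\tag{2.1}$$
The supremum is over all $x_a,y_a$ and all partitions of $\mathbb R$ into intervals $B_1,\dots,B_D$, possibly empty. One may take $D=2$ on a first reading. Integrated conditional covariances of this kind underlie the tests of Delgado and González Manteiga (2001) and Shah and Peters (2020).

If $\kappa=0$, then $E\{\Delta_Z(x,y)I(Z\le z)\}=0$ for all $z$, so almost surely $\Delta_Z(x,y)=0$ for all rational $x,y$. Hence $\kappa=0$ if and only if $X$ and $Y$ are independent given $Z$. If $Y$ is independent of $Z$, then $G(x,y,z)=F_Z(z)E\{\Delta_Z(x,y)I(Z\le z)\}$, and so $\kappa^2\ge w$.

To estimate $\kappa$, sort the sample by $Z$, breaking ties at random. Write $(X_{(i)},Y_{(i)},Z_{(i)})$ for the sorted triples, with indices modulo $n$. For symmetric weights $(\gamma^{(j)}_\ell)_{\ell\ne0}$ with sum one, put
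$$T_j=\sup\sum_{a=1}^D\bigg|\frac1n\sum_{i:\,Z_{(i)}\in B_a}\Big\{I(X_{(i)}\le x_a)-\frac12\Big\}\Big\{I(Y_{(i)}\le y_a)-\sum_\ell\gamma^{(j)}_\ell I(Y_{(i+\ell)}\le y_a)\Big\}\bigg|,$$
with the same supremum as in (2.1). Dynamic programming over the cut points computes $T_j$ in polynomial time. Removing the effect of $Z$ by comparing neighbours is an established idea (Yatchew, 1997; Azadkia and Chatterjee, 2021).

We use levels $-J\le j\le J$, where $J=\lfloor\log n\rfloor$. For $j\ge0$ take the triangular weights
$$\gamma^{(j)}_\ell=\frac{2^j+1-|\ell|}{2^j(2^j+1)},\qquad 1\le|\ell|\le2^j.$$
For $j=-m\le0$, start from the Laguerre polynomial $\mathcal L_m^{(2)}(t)=\sum_{i=0}^m\binom{m+2}{i+2}(-t)^i/i!$ and define the weights by
$$\pi_m(t):=\frac{\mathcal L^{(2)}_m(t)^2}{\sum_{i=1}^{m+1}i^2}=\sum_{\ell=1}^{2m+1}2\gamma_\ell^{(-m)}\frac{t^{\ell-1}}{(\ell-1)!}.\tag{2.2}$$
The two definitions agree at level zero. Higher levels reduce the worst-case noise, and lower levels reduce the bias.

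Throughout, let
$$L=\log p,\qquad \rho_n=\sqrt{L/(8n)}.$$
We combine the levels by a clipped variant of the method of Lepski (1991). Put $b_j=2^{-j}\rho_n$ for $j\ge1$ and $b_{-m}=1000\cdot9^m\rho_n$ for $m\ge0$. Set $S_{-J}=T_{-J}$ and
$$S_j=\text{the point of }[S_{j-1}-b_j,\;S_{j-1}+b_j]\text{ nearest to }T_j,\qquad \hat\kappa=S_J.\tag{2.3}$$
The estimator uses only ranks and has no bandwidth to choose.

### 2.2 Sure screening and its limits

Let $\mathbf x=(X_1,\dots,X_p)^T$. A subscript $k$ indicates that $X=X_k$. The procedure KC-SCIS keeps the $d$ predictors with the largest $\hat\kappa_k$. We use two conditions, in which $q\ge1$ and $V>0$ are constants and $s$ bounds the number of active predictors.

**(A1)** Some version $F(y\mid z)$ of $P(Y\le y\mid Z=z)$ satisfies
$$\sum_{i=1}^N|F(y_i\mid z_i)-F(y_i\mid z_{i-1})|^q\le V^q$$
for all $N$, all $z_0\le\dots\le z_N$, and all $y_1,\dots,y_N$ taking at most $D$ distinct values.

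**(A2)** $D\log n=o(L)$, $L=o(n)$, $1\le s\le d$ and $\log d=o(L)$.

Condition (A1) holds with $q=1/\alpha$ if $F(y\mid z)$ is $\alpha$-Hölder on a bounded interval, uniformly in $y$, with $\alpha\le1$. It also permits jumps. It does not restrict the law of $Z$, the dependence of the predictors on $Z$, or their dependence on each other. For fixed $D$ and $s\le d\le n$, (A2) says only that $\log n\ll\log p\ll n$.

We begin with the original statistic.

**Theorem 2.1. [Sure Screening Property of MC-SCIS]**

(a) For every distribution, every $n$ and every $\varepsilon>0$,
$$P\Big(\max_{k\le p}\big|\sqrt{\hat w_k}-\sqrt{w_k}\big|\ge\varepsilon\Big)\le4p\exp(-n\varepsilon^2/25).$$

(b) Let $c>0$, $0\le\tau<1$ and $\hat{\mathcal D}_*=\{k:\hat w_k\ge cn^{-\tau}\}$. If $\min_{k\in\mathcal D}w_k\ge2cn^{-\tau}$ for a set $\mathcal D$, then
$$P(\mathcal D\subseteq\hat{\mathcal D}_*)\ge1-4|\mathcal D|\exp(-cn^{1-\tau}/150).$$
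With probability at least $1-4p\exp(-cn^{1-\tau}/100)$, the set $\hat{\mathcal D}_*$ contains no $k$ with $w_k\le cn^{-\tau}/4$.

(c) Assume (A2), and consider the laws for which one $w_k$ is at least $L/(200n)$ and the others are zero. No list of size $d$ contains that $k$ with probability tending to one uniformly over these laws.

Since $|\hat w_k-w_k|\le\frac12|\sqrt{\hat w_k}-\sqrt{w_k}|$, this contains Theorem 2.1 of WLLL. It widens their range from $\log p=o(n^{1-2\tau})$ to $\log p=o(n^{1-\tau})$. The device of controlling a norm in place of its square is familiar from Gretton et al. (2012).

We now turn to conditional independence itself. Let $\mathcal G(\rho)$ consist of the pairs $(P,\mathcal A)$ such that $P$ satisfies (A1), $1\le|\mathcal A|\le s$, and
$$\min_{k\in\mathcal A}\kappa_k-\max_{k\notin\mathcal A}\kappa_k\ge\rho.$$
This is the analogue of the gap condition (C2) of WLLL, with a gap that may shrink. Let $\mathcal P(\rho)$ be the subclass in which each $X_k$, $k\notin\mathcal A$, is independent of $Y$ given $Z$.

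KC-SCIS is *ranking consistent* on a class if, uniformly over the class,
$$P\Big(\min_{k\in\mathcal A}\hat\kappa_k>\max_{k\notin\mathcal A}\hat\kappa_k\Big)\to1.$$
This implies sure screening for every $d\ge s$. Sure screening is *impossible* on a class if no procedure returning at most $d$ indices covers $\mathcal A$ with probability tending to one uniformly. Such procedures may be randomized and may use all predictors jointly. Put
$$R_n=n^{1-2/q}/\log p.$$

**Theorem 2.2. [Exact Sure Screening Boundary]** Assume (A2).

(a) If $R_n\to0$, then KC-SCIS is ranking consistent on $\mathcal P((1+\eta)\rho_n)$ for every $\eta>0$. If $R_n$ is bounded, it is ranking consistent on $\mathcal P(t\rho_n)$ for some constant $t$.

(b) For every $\eta\in(0,1)$, sure screening is impossible on $\mathcal P((1-\eta)\rho_n)$. This holds even on a subclass where the laws of $(Y,Z)$ and $(\mathbf x,Z)$ are known.

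(c) If $R_n\not\to0$, sure screening is impossible on $\mathcal P((1+\eta)\rho_n)$ for some $\eta>0$. If $R_n$ is unbounded, it is impossible on $\mathcal P(t\rho_n)$ for every constant $t$.

Parts (a) and (b) also apply when $Z$ is constant, so $8n\kappa^2=\log p$ is the boundary for unconditional screening as well. The theorem says exactly when an unknown nonparametric effect of $Z$ leaves this boundary unchanged. For $q\le2$ it always does.

The next theorem quantifies the cost of conditioning in the remaining cases.

**Theorem 2.3. [Minimax Ranking Consistency Property]** Assume (A2), and let
$$r_n=\rho_n+\{n\log(e+R_n)\}^{-1/q}.$$
There are constants $C_0,c_0>0$, depending only on $(q,V)$, with the following properties.

(a) For all large $n$ and all laws satisfying (A1),
$$P\Big(\max_{k\le p}|\hat\kappa_k-\kappa_k|>C_0r_n\Big)\le p^{-1/2}.$$
In particular, KC-SCIS is ranking consistent on $\mathcal G(3C_0r_n)$.

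(b) Sure screening is impossible on $\mathcal G(c_0r_n)$.

The lower bounds mix over the nuisance functions, in the manner of Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). Logarithmic gains from polynomial approximation, and the dual technique of moment matching, are known from Wu and Yang (2016). Zeng, Balakrishnan, Han and Kennedy (2024) used moment matching for discrete confounders.

### 2.3 Some extensions

Parts (a) and (b) of Theorem 2.1 hold with the same constants when $X_k$, $Y$ and $Z$ are vectors of any dimension, compared coordinatewise. The proof never uses the dimension.

The guarantees for KC-SCIS extend to $Z\in[0,1]^{d_Z}$. Suppose that $F(y\mid z)$ is $\alpha$-Hölder in $z$, uniformly in $y$, with $0<\alpha\le1$. The Hilbert curve $\mathcal H:[0,1]\to[0,1]^{d_Z}$ is onto and $(1/d_Z)$-Hölder. The scalar $Z'=\min\mathcal H^{-1}(Z)$ generates the same $\sigma$-field as $Z$, and $F(y\mid\mathcal H(z'))$ satisfies (A1) with $q=d_Z/\alpha$. With the index computed from $Z'$, the exact boundary is therefore attained under (A2) whenever
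$$\log p\gg n^{1-2\alpha/d_Z}.$$
For every fixed dimension and every positive smoothness, this is a nonempty range of $p$.

If $p$ is too small for (A2), one may append constant predictors. The upper bounds then hold with $\log p$ replaced by any larger $L$ satisfying (A2).

## 3 Analytic Examples

**Example 1.** This example shows why the index has to be changed. Let $Z$ be uniform on $\{0,1\}$, and let all other variables take the values $\pm1$. Suppose that
$$E(Y\mid Z)=Z-\tfrac12,\qquad E(X_1\mid Z)=-\tfrac12\big(Z-\tfrac12\big),\qquad \operatorname{Cov}(X_1,Y\mid Z)=Z/4.$$
These moments define positive cell probabilities. Given $Z$, let $X_2,\dots,X_p$ be independent of each other and of $(X_1,Y)$, with mean $Z-\frac12$. Only $X_1$ is active.

The variables $X_1$ and $Y$ are independent given $Z=0$. They are also marginally independent, because their covariance is $\frac18-\frac18=0$. Hence $w_1=0$. For $k\ge2$ we have $G_k(-1,-1,1)=1/16$ and $w_k=2^{-13}$. By Theorem 2.1, when $\log p=o(n)$, MC-SCIS ranks the only active predictor last with probability tending to one. In contrast, $\kappa_1=1/32$ and $\kappa_k=0$ for $k\ge2$, so KC-SCIS ranks it first.

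**Example 2.** Kernel procedures measure signal by averaging a squared local association over $Z$. To compare on that scale, put $f_k(z)=\sup_{x,y}|\Delta_{k,z}(x,y)|$. Suppose that $Ef_k^2(Z)\ge cn^{-\tau}$ for the active $k$, where $0\le\tau<1/2$. Let $Z$ take values in $[0,1]$ with density bounded away from zero, and let (A1) hold with $q\le3$. Assume, for the active $k$ only, that $z\mapsto\Delta_{k,z}$ is Lipschitz in the supremum norm with a fixed constant.

The Lipschitz property gives $Ef_k\gtrsim(\max f_k)^2$, and hence $Ef_k^2\lesssim(Ef_k)^{3/2}$. A partition into equal intervals gives $\kappa_k\ge Ef_k-O(1/D)$. With $D=\lceil n^{1/3}\rceil$ we get $\kappa_k\gtrsim n^{-2\tau/3}$. Apply Theorem 2.3(a) with $L=\max(\log p,n^{1/3}\log^2n)$. Thresholding $\hat\kappa_k$ at a small multiple of $n^{-2\tau/3}$ then keeps all active predictors and discards all conditionally independent ones, with probability tending to one, provided that
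$$\log p=o(n^{1-4\tau/3}).$$
For their analogous correlation-based index, Zhou et al. (2018, Theorem 2) require $\tau<1/4$ and $\log p=O(n^{1/2-2\tau-2\theta})$.

## 4 Summary

We have given the sure screening theorem of WLLL its optimal signal level. For an index that characterizes conditional independence, we have found the exact screening boundary and a necessary and sufficient condition for attaining it.

Two matters remain open. When $R_n\to\infty$, we have matched the rate on $\mathcal G$, but on the smaller class $\mathcal P$ we have shown only that the rate exceeds $\rho_n$ in order and is at most $r_n$. Also, the constants in (2.3) were chosen for the proofs, and we have not studied finite sample performance.

## 5 Appendix

We use the following standard inequalities for independent variables (Hoeffding, 1963; McDiarmid, 1989).

* If changing the $i$th variable changes $f$ by at most $c_i$, then $P(f-Ef\ge t)\le\exp(-2t^2/\sum c_i^2)$.
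* A centred variable $\xi$ with range of length one satisfies $Ee^{\theta\xi}\le e^{\theta^2/8}$.
* The average of $n$ variables in $[0,1]$ with mean $\mu$ falls at or beyond $a$ with probability at most $\exp\{-n\,\mathrm{kl}(a,\mu)\}$. The Bernoulli divergence satisfies $\mathrm{kl}(a,\mu)\ge(\sqrt a-\sqrt\mu)^2$.

Except in the proof of Theorem 2.1(a) and (b), we assume (A2) and take $n$ large. All remainder terms are uniform over the predictors and over the laws satisfying (A1).

Fix a predictor $X$. Let $\Phi$ be the class of functions
$$\phi(x,y,z)=\sum_{a=1}^D\sigma_aI(z\in B_a)\{I(x\le x_a)-\tfrac12\}I(y\le y_a),\qquad\sigma_a=\pm1.$$
Thus $|\phi|\le1/2$. Let $Y'$ be drawn from $F(\cdot\mid Z)$, independently of $X$ given $Z$, and put
$$\Gamma(\phi)=E\phi(X,Y,Z)-E\phi(X,Y',Z),$$
$$\hat\Gamma_j(\phi)=\frac1n\sum_i\Big\{\phi(X_{(i)},Y_{(i)},Z_{(i)})-\sum_\ell\gamma^{(j)}_\ell\phi(X_{(i)},Y_{(i+\ell)},Z_{(i)})\Big\}.$$
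Then $\kappa=\sup_\Phi\Gamma$ and $T_j=\sup_\Phi\hat\Gamma_j$. We also allow the half-lines $\{x\le x_a\}$ and $\{y\le y_a\}$ to be open, empty or all of $\mathbb R$. These cases are pointwise limits, so the suprema are unchanged and (A1) extends to them.

Let $\zeta$ be the quantile function of $Z$. Random tie-breaking amounts to sorting by independent uniform variables $U_i$ with $Z_i=\zeta(U_i)$, where the law of $(X_i,Y_i)$ given $U_i$ is its law given $Z_i$. Finally, put $A_j=\sum_\ell|\ell\gamma_\ell^{(j)}|$.

**Lemma 5.1.** The function $\pi_m(t)e^{-t}$ is a probability density on $(0,\infty)$ with mean $3/(2m+3)$. The weights in (2.2) sum to one, and $1\le A_{-m}\le6\cdot9^m$.

*Proof.* The Laguerre polynomials satisfy
$$\mathcal L_m^{(2)}=\sum_{i=0}^m\mathcal L_i^{(1)}=\sum_{i=0}^m(m+1-i)\mathcal L_i^{(0)}.$$
The $\mathcal L_i^{(0)}$ are orthonormal for the weight $e^{-t}$. The $\mathcal L_i^{(1)}$ are orthogonal for $te^{-t}$, with squared norms $i+1$. So the integrals of $(\mathcal L_m^{(2)})^2$ against these weights are $\sum_{i=1}^{m+1}i^2$ and $\sum_{i=1}^{m+1}i$. This gives the first claim. Integrating (2.2) against $e^{-t}$ shows that the weights sum to one, so $A_{-m}\ge1$. Since $2m+1\le\sum_{i=1}^{m+1}i^2$ and $\binom{i+i'}i\le2^{i+i'}$,
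$$A_{-m}\le\sum_{i,i'=0}^m\binom{m+2}{i+2}\binom{m+2}{i'+2}\binom{i+i'}{i}\le(3^{m+2}/4)^2\le6\cdot9^m.\qquad\square$$

**Lemma 5.2.** There are a nonrandom set $\Phi_0\subset\Phi$ with $|\Phi_0|=p^{o(1)}$ and a map $\phi\mapsto\phi^-\in\Phi_0$ such that, with probability at least $1-p^{-2}$, for all $\phi$ and $j$,
$$|\hat\Gamma_j(\phi)-\hat\Gamma_j(\phi^-)|+|\Gamma(\phi)-\Gamma(\phi^-)|\le19A_jL/n=o(A_j\rho_n).$$

*Proof.* For each of $X,Y,Z$, take the quantiles of orders $i/n$, $0<i<n$. Their complement consists of at most $n$ open intervals, called gaps, each of probability at most $1/n$. Form a grid from $\emptyset$, $\mathbb R$, and the open and closed lower half-lines ending at these quantiles.

A function $\phi$ is specified by its signs, $D$ half-lines for $x$, $D$ half-lines for $y$, and a nested family of half-lines that defines the partition. Replace each half-line by the largest grid member it contains. This preserves nesting and defines $\phi^-$. There are at most $\{2(2n)^3\}^D=p^{o(1)}$ possible results. Moreover
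$$|\phi-\phi^-|\le I(x\in O_X)+I(y\in O_Y)+I(z\in O_Z),$$
where each $O$ is a union of at most $D$ gaps. Hence $|\Gamma(\phi)-\Gamma(\phi^-)|\le6D/n$.

The number of observations in a given union is binomial with mean at most $D$. It exceeds $3L$ with probability at most $e^{(e-1)D-3L}$. There are at most $3(n+1)^D$ unions, so with probability at least $1-p^{-2}$ none contains more than $3L$ observations. At each lag, every $X_i$, $Y_i$ and $Z_i$ appears exactly once. Therefore $|\hat\Gamma_j(\phi)-\hat\Gamma_j(\phi^-)|\le(1+A_j)9L/n$. $\square$

**Lemma 5.3.** Let $\phi\in\Phi$.

(a) For all $j$ and $x>0$, $\;P\{|\hat\Gamma_j(\phi)-E\hat\Gamma_j(\phi)|>xA_j\rho_n\}\le2p^{-x^2/64}$.

(b) For $0\le j\le J$, $\;|E\hat\Gamma_j(\phi)-\Gamma(\phi)|\le(V+1)(2^j/n)^{1/q}$.

(c) Uniformly in $0\le m\le J$,
$$|E\hat\Gamma_{-m}(\phi)-\Gamma(\phi)|\le\beta_m+o(A_{-m}\rho_n),\qquad\beta_m=(V+1)\{n(m+1)\}^{-1/q}.$$

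*Proof.* (a) Deleting one observation from the cyclic order destroys $|\ell|+1$ pairs at lag $\ell$ and creates $|\ell|$ new ones. Replacing an observation therefore changes the sum at lag $\ell$ by at most $2|\ell|+1$. It changes $\hat\Gamma_j(\phi)$ by at most $(1+3A_j)/n\le4A_j/n$. Apply the bounded differences inequality.

(b) When $\zeta(u)\in B_a$, put $y(u)=y_a$ and $v(u)=\sigma_a\{P(X\le x_a\mid U=u)-\frac12\}$. With $\oplus$ denoting addition modulo one, let
$$g(h)=\int_0^1v(u)\big\{F(y(u)\mid\zeta(u\oplus h))-F(y(u)\mid\zeta(u))\big\}\,du.$$
For $0<h<1$, apply (A1) along each progression $u,u+h,u+2h,\dots$ in $(0,1)$ and integrate over $u\in(0,h)$. This gives
$$\int_0^{1-h}|F(y(u)\mid\zeta(u+h))-F(y(u)\mid\zeta(u))|^q\,du\le hV^q.$$
The remaining $u$ have measure $h$, and negative shifts are treated in the same way. By Hölder's inequality and $|g|\le1/2$,
$$|g(h)|\le\tfrac12(V+1)|h|^{1/q}\quad\text{for all real }h.\tag{5.1}$$

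For $\ell\ge1$, the cyclic distance $H_\ell$ from $U_1$ to its $\ell$th successor has the Beta$(\ell,n-\ell)$ law and is independent of $U_1$. The same holds for predecessors. Given all the $U_i$, different observations are independent. By exchangeability,
$$\Gamma(\phi)-E\hat\Gamma_j(\phi)=\sum_{\ell\ge1}\gamma_\ell^{(j)}E\{g(H_\ell)+g(-H_\ell)\}.\tag{5.2}$$
For $j\ge0$ the weights are nonnegative and $EH_\ell=\ell/n\le2^j/n$. So (b) follows from (5.1) and Jensen's inequality.

(c) The density of $nH_\ell$ is at most $e^{t(\ell+1)/n}$ times the Gamma density $t^{\ell-1}e^{-t}/(\ell-1)!$. For $\ell\le2J+1$, the total variation distance between the two laws is therefore at most
$$\{1-(\ell+1)/n\}^{-\ell}-1=O(\log^2n/n)=o(\rho_n).$$
By (2.2), the right side of (5.2) equals
$$\frac12\int_0^\infty\{g(t/n)+g(-t/n)\}\pi_m(t)e^{-t}\,dt+o(A_{-m}\rho_n).$$
Although the weights have both signs, $\pi_m$ is nonnegative. By (5.1), Lemma 5.1 and Jensen's inequality, the first term is at most $\frac12(V+1)[3/\{n(2m+3)\}]^{1/q}\le\beta_m$ in absolute value. $\square$

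**Lemma 5.4.** Suppose that $R_n\to0$. For fixed $j\ge0$ and $\eta>0$, with probability tending to one,
$$\max_{k:\,\kappa_k=0}T_{k,j}\le(1+2^{-j}+\eta)\rho_n.$$

*Proof.* Fix a predictor with $\kappa=0$ and a function $\phi\in\Phi_0$, and condition on all $(X_i,U_i)$. When $Z_{(i)}\in B_a$, put
$$v_i=\sigma_a\{I(X_{(i)}\le x_a)-\tfrac12\},\qquad e_i=I(Y_{(i)}\le y_a).$$
Then $|v_i|=1/2$. By conditional independence, the $e_i$ are independent Bernoulli variables with means $\mu_i=F(y_a\mid Z_{(i)})$.

Let $M$ be the symmetric circulant matrix with $M_{i,i+\ell}=\gamma_\ell^{(j)}$ and zero diagonal. At most $D$ steps of the cycle cross a partition boundary or wrap around. Hence
$$n\hat\Gamma_j(\phi)=v^T(\mathrm{Id}-M)e+O(2^jD).$$
By (A1) and Hölder's inequality,
$$|v^T(\mathrm{Id}-M)\mu|\le2^j\sum_i|\mu_{i+1}-\mu_i|\le2^j(Vn^{1-1/q}+D).$$
This bound and the remainder $O(2^jD)$ are $o(n\rho_n)$, because $n^{-1/q}/\rho_n=\sqrt{8R_n}\to0$.

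With $N=2^j+1$, the eigenvalues of $\mathrm{Id}-M$ have the form
$$\frac N{N-1}\bigg(1-\Big|\frac1N\sum_{r=0}^{N-1}\exp(\mathrm ir\theta)\Big|^2\bigg)\in[0,\,1+2^{-j}].$$
So $\|(\mathrm{Id}-M)v\|^2\le(1+2^{-j})^2n/4$, however the predictor depends on $Z$. Hoeffding's inequality gives
$$P\{v^T(\mathrm{Id}-M)(e-\mu)>nt\}\le\exp\{-8nt^2/(1+2^{-j})^2\}.$$
At $t=(1+2^{-j}+\eta/2)\rho_n$ this is at most $p^{-1-\eta/2}$. Take a union bound over the predictors and their sets $\Phi_0$, and apply Lemma 5.2. $\square$

**Lemma 5.5. [Fano's Inequality for Lists]** Suppose that $\mathrm{KL}(\mathbb Q_k\|\mathbb Q_0)\le H$ for $1\le k\le p$. Every list $\hat{\mathcal D}$ of size at most $d<p$ satisfies
$$\frac1p\sum_{k=1}^p\mathbb Q_k(k\in\hat{\mathcal D})\le\frac{H+\log2}{\log(p/d)}.$$

*Proof.* Call the left side $a$, and let $a_0\le d/p$ be the same average under $\mathbb Q_0$. Data processing and convexity give $H\ge\mathrm{kl}(a,a_0)\ge a\log(p/d)-\log2$. $\square$

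### Proof of Theorem 2.1

Write $W_i=(X_i,Y_i,Z_i)$, and let $\|\cdot\|_n$ be the empirical $L^2$ norm. Since $G$ is $F_Z^2$ times a covariance of indicators, $|G|\le1/4$. The same holds for $\hat G$. We may therefore assume $\varepsilon\le1/4$. We may also assume $n\varepsilon^2\ge25$, since the bound is otherwise trivial. Then $n\varepsilon\ge100$.

Denote the four distribution functions in $G$ by $F_1,\dots,F_4$. Then $|\hat G-G|\le\sum_r|\hat F_r-F_r|$. Separating the $i$th observation gives
$$|\hat F_r(W_i)-F_r(W_i)|\le|\xi_{ri}|+1/n,$$
where, given $W_i$, the variable $n\xi_{ri}$ is a sum of $n-1$ independent centred indicators. For an independent standard normal $\mathcal N$,
$$E\exp(n\xi_{ri}^2)=E\exp(\sqrt{2n}\,\mathcal N\xi_{ri})\le E\exp(\mathcal N^2/4)=\sqrt2.$$
Let $\bar\xi=\{(4n)^{-1}\sum_{r,i}\xi_{ri}^2\}^{1/2}$. By convexity $E\exp(n\bar\xi^2)\le\sqrt2$. Outside an event of probability at most $\sqrt2e^{-n\varepsilon^2/25}$, we therefore have
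$$\|\hat G-G\|_n\le4\bar\xi+4/n<4\varepsilon/5+4/n.$$

The variables $16G^2(W_i)$ are independent and lie in $[0,1]$. The third standard inequality gives $\big|\|G\|_n-\sqrt w\big|<\varepsilon/20$ outside an event of probability at most $2e^{-n\varepsilon^2/25}$. Now $\sqrt{\hat w}=\|\hat G\|_n$ and $0.85\varepsilon+4/n<\varepsilon$. The triangle inequality and a union bound prove (a).

For (b), use the bound for one predictor, first with $\varepsilon=(\sqrt2-1)\sqrt{cn^{-\tau}}$ and then with $\varepsilon=\frac12\sqrt{cn^{-\tau}}$.

For (c), let $X_1,\dots,X_p$ be independent fair signs, and let $Z$ be continuous and independent of $(\mathbf x,Y)$. Under $\mathbb Q_k$, let $Y$ be a sign with
$$E(Y\mid\mathbf x)=4\kappa X_k,\qquad\kappa=t\rho_n.\tag{5.3}$$
Under $\mathbb Q_0$, let $Y$ be an independent fair sign. Under $\mathbb Q_k$ we have $\kappa_k=\kappa$ and $w_k=(1+4\kappa)\kappa^2/20$, and both indices vanish for the other predictors.

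The divergence of a sign with mean $\mu$ from a fair sign is $\mu^2/2+O(\mu^4)$, and is always at most $\mu^2$. For the whole sample, then, $\mathrm{KL}(\mathbb Q_k\|\mathbb Q_0)=(t^2+o(1))L$. Since $\log(p/d)\sim L$, Lemma 5.5 bounds the worst-case success probability by $t^2+o(1)$. Taking $t^2=4/5$ proves (c). $\square$

### Proof of Theorem 2.2

*A bound valid for all $R_n$.* Apply Lemma 5.3(a) with $x=10$, together with Lemmas 5.1, 5.2 and 5.3(c). Except with probability at most
$$p\{p^{-2}+2(J+1)p^{o(1)-100/64}\}\le p^{-1/2},$$
we have $|T_{k,-m}-\kappa_k|\le66\cdot9^m\rho_n+\beta_m$ for all $k$ and $0\le m\le J$.

Let $m_*$ be the least $m\ge0$ with $\beta_m\le9^m\rho_n$. Since $9^J\rho_n\to\infty$, we have $m_*\le J$. For $m\ge m_*$ the error of $T_{k,-m}$ is at most $100\cdot9^m\rho_n$. Hence $|T_{k,-m}-T_{k,-m-1}|\le b_{-m}$ for $m_*\le m<J$, and no clipping occurs at these levels. Each later step $j$ moves the estimate by at most $b_j$. Thus, for all $k$,
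$$S_{k,-m_*}=T_{k,-m_*},\qquad|\hat\kappa_k-\kappa_k|\le100\cdot9^{m_*}\rho_n+\sum_{j>-m_*}b_j\le226\cdot9^{m_*}\rho_n.\tag{5.4}$$

*Part (a).* If $R_n$ is bounded, so is $m_*$, and (5.4) proves the second claim.

Now let $R_n\to0$. Then $m_*=0$ eventually, so $S_{k,0}=T_{k,0}$ for all $k$ with probability tending to one. Put $\eta'=\eta/6$ and fix $j_0\ge0$ with $2^{-j_0}\le\eta'$. We work on the events of Lemma 5.4, applied with $\eta'$, for $0\le j\le j_0$.

Let $k\notin\mathcal A$. By (2.3), $S_{k,j}\le\max(T_{k,j},S_{k,j-1}-b_j)$. Induction gives $S_{k,j}\le(1+2^{-j}+\eta')\rho_n$ for $0\le j\le j_0$. The later steps add at most $2^{-j_0}\rho_n$, so
$$\max_{k\notin\mathcal A}\hat\kappa_k\le(1+3\eta')\rho_n.$$

For $k\in\mathcal A$, use Lemma 5.3(a) with $x=\eta'/(2A_j)$, Lemma 5.3(b) and Lemma 5.2. The union bound has only $p^{o(1)}$ terms. So with probability tending to one, $|T_{k,j}-\kappa_k|\le\eta'\rho_n$ for all $k\in\mathcal A$ and $0\le j\le j_0$. As $S_{k,j}$ lies between $S_{k,j-1}$ and $T_{k,j}$, the same bound holds for $S_{k,j_0}$. Hence
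$$\min_{k\in\mathcal A}\hat\kappa_k\ge(1+\eta-2\eta')\rho_n=(1+4\eta')\rho_n,$$
which proves (a).

*Part (b).* Use (5.3) with $t=1-\eta$. The laws of $(Y,Z)$ and $(\mathbf x,Z)$ do not depend on $k$, and (A1) holds trivially. Any fixed law of $Z$ will do here.

*Part (c).* Fix an integer $M$ and $\theta\in[0,3/2]$. Let $Z$ be uniform on $\{1,\dots,Mn\}$, whose points we call cells. Draw independent fair signs $h_{kz}$ as parameters. Given $Z=z$, let the predictors be independent signs with means $h_{kz}/2$. Under hypothesis $k$, let $Y$ be a sign with
$$E(Y\mid\mathbf x,Z=z)=\delta\{X_k-(\tfrac12+\theta)h_{kz}\},\qquad\delta=16\kappa/3,\quad\kappa=t\rho_n.$$
Under hypothesis $0$, let $Y$ be an independent fair sign. Let $\mathbb Q_k$ be the law of the sample, averaged over the parameters.

Under hypothesis $k$ we have $\operatorname{Cov}(X_k,Y\mid Z)=3\delta/4$, so $\kappa_k=\kappa$. The other predictors are independent of $Y$ given $Z$. Also $E(Y\mid Z=z)=-\delta\theta h_{kz}$, so (A1) holds if $\delta\theta(Mn)^{1/q}\le V$. A sufficient condition is
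$$\theta\le V\sqrt{R_n}\big/(2tM^{1/q}).\tag{5.5}$$

The law of $(\mathbf x_i,Z_i)_{i\le n}$ is the same under all hypotheses. Given these variables, the responses in different cells are independent. In a cell with one observation, $h_{kz}$ has posterior mean $X_k/2$, so $Y$ has conditional mean $4\kappa(1-2\theta/3)X_k$. In a cell with $N\ge2$ observations, convexity bounds the conditional divergence by $N(3\delta)^2=256N\kappa^2$. The expected number of observations in such cells is at most $n/M$. Therefore
$$\mathrm{KL}(\mathbb Q_k\|\mathbb Q_0)\le t^2L\{(1-2\theta/3)^2+32/M+o(1)\}.\tag{5.6}$$

Suppose that $R_n\ge R_0>0$ along a subsequence. This forces $q>2$. Take $\theta=V\sqrt{R_0}/(4M^{1/q})$, so that (5.5) holds for $t\le2$. Since $M^{-1}=o(M^{-1/q})$, we can fix $M$ so large that $\theta\le3/2$ and $(1-2\theta/3)^2+32/M<1$. For some $t>1$, the right side of (5.6) is then at most $c'L$ with $c'<1$. Lemma 5.5 proves the first claim.

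If $R_n\to\infty$ along a subsequence, take any $t$, $\theta=3/2$ and $M=\lceil64t^2\rceil$. Then (5.5) eventually holds along it, and the right side of (5.6) is at most $(1/2+o(1))L$. Lemma 5.5 proves the second claim. $\square$

### Proof of Theorem 2.3

*Part (a).* If $m_*=0$, this is (5.4). Otherwise, minimality of $m_*$ gives
$$9^{m_*}\rho_n<9\beta_{m_*-1}=9(V+1)(nm_*)^{-1/q}.$$
The inequality $\beta_{m_*}\le9^{m_*}\rho_n$ gives $\sqrt{8R_n}\le18^{m_*}$, and so $\log(e+R_n)\le6m_*$. Substitute these two bounds into (5.4).

*Part (b), Step 1: a mixing distribution.* Let $m=\lceil C_1\log(e+R_n)\rceil$, where $C_1\ge2$ is chosen below. Then $m=O(\log n)$ and $mL=O(L+n^{1-2/q})=o(n)$.

Let $t_0<\dots<t_m$ be the extremal points of the Chebyshev polynomial of degree $m$, rescaled to $[1/(12m),m/12]$. Lagrange interpolation gives coefficients $a_i$ of alternating sign such that $f(0)=\sum a_if(t_i)$ for every polynomial $f$ of degree at most $m$. Taking $f$ to be the rescaled Chebyshev polynomial, whose values at the $t_i$ alternate between $\pm1$, gives
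$$\sum|a_i|=\frac12\Big\{\Big(\frac{m+1}{m-1}\Big)^m+\Big(\frac{m-1}{m+1}\Big)^m\Big\}\le9.$$
Let $\nu$ be the probability measure with mass proportional to $|a_i|$ at $t_i$, and put $\psi(t_i)=\operatorname{sign}a_i$. Then
$$\int\psi\,d\nu\ge\frac19,\qquad\int\psi(\lambda)\lambda^i\,\nu(d\lambda)=0\quad(1\le i\le m).$$

Define the probability measure $\mu(d\lambda)=\bar\lambda\,\nu(d\lambda)/\lambda$. The normalizing constant $\bar\lambda$ is also its mean. Let $\lambda\sim\mu$, and given $\lambda$ let $N$ be Poisson with mean $\lambda$. Expanding $e^{-\lambda}$ and using the vanishing moments,
$$\sum_{i\ge2}i\,\big|E\{\psi(\lambda)I(N=i)\}\big|=\bar\lambda\sum_{i\ge1}\frac1{i!}\Big|\int\psi\lambda^ie^{-\lambda}\,d\nu\Big|\le\bar\lambda\sum_{r>m}\frac{(m/6)^r}{r!}\le\bar\lambda2^{-m}.\tag{5.7}$$

*Step 2: the priors.* Put $K=\lceil2n/\bar\lambda\rceil\le25nm$ and $\varepsilon=V(25nm)^{-1/q}$. Under the prior $\Pi_0$, each cell $z\le K$ has a mass $\lambda_z\sim\mu$ and fair signs $\xi_z$, $h_{kz}$, $u_{kz}$ for $k\le p$, all independent. Under $\Pi_k$ the cells remain independent, and each has density
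$$1+\psi(\lambda_z)(u_{kz}-h_{kz}\xi_z)/2$$
relative to its law under $\Pi_0$.

Let $\Lambda=\sum_z\lambda_z$. Given the parameters, $Y$ and the predictors are signs, the predictors are independent given $(Y,Z)$, and
$$P(Z=z)=\lambda_z/\Lambda,\qquad E(Y\mid Z=z)=\varepsilon\xi_z,\qquad E(X_k\mid Y,Z=z)=(h_{kz}+\varepsilon u_{kz}Y)/2.$$
Condition (A1) holds because $\varepsilon K^{1/q}\le V$. For every predictor,
$$\kappa_k=\frac{\varepsilon(1-\varepsilon^2)}{8\Lambda}\max_\sigma\sum_z\sigma_z\lambda_zu_{kz},$$
where $\sigma$ ranges over the $p^{o(1)}$ sign sequences with fewer than $D$ sign changes.

Under $\Pi_k$ we have $E(\lambda_zu_{kz})\ge\bar\lambda/18$ and $KE\lambda_z^2=O(nm)$. By Chebyshev's inequality, $\Lambda=(2+o_P(1))n$ and $\kappa_k\ge(1-o_P(1))\varepsilon/144$. For $k'\ne k$, the $u_{k'z}$ are independent fair signs given the masses, and $\sum_z\lambda_z^2\le m\Lambda$. By Hoeffding's inequality and a union bound, all their maxima are at most $2\sqrt{m\Lambda L}=o_P(n)$ with probability tending to one. Hence the law, paired with $\mathcal A=\{k\}$, belongs to $\mathcal G(\varepsilon/150)$ with $\Pi_k$-probability tending to one.

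*Step 3: the divergence.* Draw a Poisson$(\lambda_z)$ number of observations in each cell, and let $\mathbb Q_k$ be their law averaged over $\Pi_k$. The cells are independent. Consider one cell, with $N$ observations, and drop the subscripts $k$ and $z$. Under $\mathbb Q_0$, the pair $(\lambda,N)$ is independent of the signs, and the data depend on $\lambda$ only through $N$. So the likelihood ratio of the cell is
$$1+E_0(\psi\mid N)\,W,\qquad W=\tfrac12E_0(u-h\xi\mid\text{data}).$$
Given the responses, the other predictors carry no information about $(u,h,\xi)$. Thus $W$ depends only on the observations of $(X_k,Y)$. One such observation has mass function
$$\tfrac14(1+\varepsilon\xi y)\{1+x(h+\varepsilon uy)/2\}.\tag{5.8}$$
In its expansion as a polynomial in $(u,h,\xi)$, the monomials $u$ and $h\xi$ have the same coefficient. Therefore $W=0$ when $N\le1$.

Suppose that a fair sign selects one of two mass functions $f_+$ and $f_-$. Its posterior mean has second moment
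$$\frac12\sum\frac{(f_+-f_-)^2}{f_++f_-}\le\sum\big(\sqrt{f_+}-\sqrt{f_-}\big)^2,$$
and the right side is subadditive over independent observations. The probabilities (5.8) are bounded away from zero, and change by $O(\varepsilon)$ when $u$ or $\xi$ is flipped. Apply the bound to $u$ with $(h,\xi)$ revealed, and to $\xi$ with $(h,u)$ revealed. Conditional Jensen's inequality then gives $E_0(W^2\mid N)\le CN\varepsilon^2$, with $C$ an absolute constant.

Since $|E_0(\psi\mid N)|\le1$, (5.7) bounds the $\chi^2$ divergence of one cell by $C\varepsilon^2\bar\lambda2^{-m}$. Also $K\bar\lambda\le3n$. Summing over the cells,
$$\mathrm{KL}(\mathbb Q_k\|\mathbb Q_0)\le3Cn\varepsilon^22^{-m}\le3CV^2R_nL\,2^{-m}\le L/4,$$
once $C_1$ is large enough in terms of $V$.

*Step 4: conclusion.* With probability tending to one, the Poisson sample has at least $n$ observations. Given the parameters and such a total count, $n$ of them chosen at random form an independent sample from the law in Step 2. Apply any screening procedure to them. By Step 2 and Lemma 5.5, its worst-case success probability on $\mathcal G(\varepsilon/150)$ is at most $1/4+o(1)$. By (5.3) with $t=1/2$, the same holds on $\mathcal G(\rho_n/2)$. Finally, $\max(\varepsilon/150,\rho_n/2)\ge c_0r_n$ for a constant $c_0>0$ depending only on $(q,V)$. $\square$
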